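\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\gp}{g_{\rm pos}}
\newcommand{\gi}{g_{\rm IQC}}

\title{Positivity versus Neuronwise IQC Certificates: A Sharp Square-Root Law in Depth for Bias-Free Neural Feedback with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A delayed neural feedback loop can be certified by propagating a sector through the network and testing positivity, or by solving an integral quadratic constraint (IQC) problem with one multiplier per neuron. We determine how much the first test can gain over the second. For bias-free networks with $q$ hidden layers, and the same neuron sectors in both tests, the supremum of the ratio of certified loop gains is the value $\kappa_q$ of a planar extremal problem, with $\kappa_1=1$, $\kappa_2=2/\sqrt3$, and $\kappa_q=\sqrt q/2+O(1)$. The bound is independent of width, plant order, delays, and interval uncertainty. It is approached by $\tanh$ networks of width four, even if the delay is known and Popov and Zames--Falb multipliers are allowed. There is no such bound in the other direction: some ReLU controllers pass the IQC test with two hidden layers, while their exact bias-free ReLU realizations need arbitrarily many layers, at any width, to pass the positivity test.
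\end{abstract}

\section{Introduction}
When a verifier rejects a neural network (NN) controller, the designer must decide whether to change the controller or the verifier. That decision requires knowing how conservative one certificate can be relative to another.

Two families of certificates are available for NN loops with delays and uncertain parameters. IQC methods \cite{MR,YSA} describe each neuron by a quadratic inequality and solve a semidefinite program (SDP). Positivity methods \cite{HWS,MS} propagate the neuron sectors to one elementwise sector for the whole network and apply a positive Aizerman theorem \cite{DGT}. Montazeri and Siami \cite{MS} developed the second approach for state and input delays with interval uncertainty. They report that it is much faster than their IQC baseline, and that it succeeds on an instance where the baseline fails. We ask whether this second advantage is intrinsic, and how large it can be.

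For positive linear systems, diagonal quadratic certificates lose nothing \cite{TL,Mason,CS}. A network with signed weights falls outside this theory, even when the closed loop is positive. In Lipschitz estimation, the counterparts of the two tests are Fast-Lip \cite{Weng} and LipSDP \cite{Fazlyab}, which have been compared numerically \cite{JD}. The closest guarantees that we know are those of Wang, Prakriya, and Jha \cite{WPJ}. For one hidden layer and a scalar output, they bound the loss of the SDP by Grothendieck-type constants. We know of no sharp comparison between interval propagation and the SDP at general depth.

A related question is whether a different network for the same function could be easier to verify. This has been studied for interval and convex bounds on function values \cite{BMV,BMMV}, and for networks with norm-constrained weights \cite{NGBU,Depth}. Those results do not cover propagated sectors with unconstrained weights.

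Our contributions, all for bias-free networks with $q$ hidden layers, are the following.

\textbf{1) Transfer of Certificates}: If the positivity test passes at loop gain $g$, the neuronwise IQC test passes at gain $g/\kappa_q$, where $\kappa_q\le(1+\sqrt q)/2$ (Theorem~\ref{thm:transfer}). With one hidden layer there is no loss.

\textbf{2) Sharpness at Every Depth}: The constant $\kappa_q$ cannot be reduced. This remains true for a known delay and for the standard dynamic and repeated-nonlinearity multipliers (Theorem~\ref{thm:sharp}). Thus, from two hidden layers on, positivity does certify loops that these IQC tests reject.

\textbf{3) An Unbounded Reverse Gap}: For ReLU networks, the width of the propagated sector is at least $1/q$ times the total variation of the controller's slope (Theorem~\ref{thm:tv}). Some IQC-certified controllers therefore fail the positivity test in every exact realization of bounded depth (Theorem~\ref{thm:reverse}).

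The first two results rest on one structural fact. After normalization, the gain from an input of the network to an output is a convex combination of gains of chains with one nonlinear neuron per layer. This eliminates the width and leaves a problem about discs in the plane.

\subsection{Notation}
Inequalities between real matrices are entrywise, and $\succ,\succeq$ refer to definiteness. Metzler means square with no negative entry off the diagonal. The all-ones vector is $\one$. Sums and products of intervals are taken setwise, and $\mathbb D=\{d\in\mathbb C:|2d-1|\le1\}$.

\section{Problem Statement and Motivation}
\subsection{Problem Description}
Consider the system of \cite{MS}, with a loop gain $g>0$ inserted:
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=A_0x(t)+g\sum_{i=1}^{\ell}\big(A_ix(t-\tau_i)+B_iu(t-\tau_i)\big),\\
y&=Cx,\qquad u=\Phi(y).
\end{aligned}
\end{equation}
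Here $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, the delays are constant, and $A_i\in[\underline A_i,\overline A_i]$ for $0\le i\le\ell$. The midpoint and radius of this interval are $A_i^c$ and $R_i$. The controller is
\begin{equation}\label{eq:nn}
\begin{aligned}
\omega^{(0)}&=y,&\nu^{(k)}&=W^{(k)}\omega^{(k-1)},\\
\omega^{(k)}&=\phi(\nu^{(k)}),&u&=W^{(q+1)}\omega^{(q)},
\end{aligned}
\end{equation}
for $1\le k\le q$, and it is analyzed on a box $\Gamma=[0,\overline y]$ with $\overline y>0$. We number the neurons by a single index $j$ and write $\nu_j,\omega_j$ for their inputs and outputs. The following assumption is in force throughout.

\begin{assumption}
$\underline A_0$ is Metzler and $B_i,C\ge0$. Each neuron is given a sector $0\le\beta_j\le\alpha_j$ such that, for $y\in\Gamma$,
\[
(\omega_j-\beta_j\nu_j)(\alpha_j\nu_j-\omega_j)\ge0.
\]
\end{assumption}

In results about $\tanh$ or ReLU, $[\beta_j,\alpha_j]$ is the smallest sector valid on the box that interval arithmetic gives for $\nu_j$, or $[0,0]$ if that box is $\{0\}$.

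Let $\gp$ and $\gi$ be the suprema of the gains at which the two tests of Section~\ref{sec:prelim} pass, with $\sup\emptyset=0$. We seek the least $\kappa$ such that $\gp\le\kappa\,\gi$ for all plants and all networks with $q$ hidden layers.

\subsection{Why the Comparison Is Not Immediate}
The tests start from the same neuron sectors but discard different information. Propagation ignores cancellations between different paths through the network. The SDP retains such cancellations, but it cannot distinguish a real gain in $[\beta_j,\alpha_j]$ from an operator in the ball with that diameter. These operators rotate signals and need not commute. Bounding the resulting loss by a fixed factor per layer would give an estimate exponential in $q$.

\section{Preliminaries and Background}\label{sec:prelim}
\subsection{Positive Systems}
\begin{lemma}[{\cite{FR}}]\label{lem:metzler}
A Metzler matrix $M$ is Hurwitz if and only if $v^\top M<0$ for some $v>0$. In that case every Metzler $M'\le M$ is Hurwitz.
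\end{lemma}

\subsection{The Positivity Test}
Attach to each signal in \eqref{eq:nn} a row of $p$ intervals, one for each input, starting from the identity matrix. Weights act by interval arithmetic. Neuron $j$ acts on each interval by
\begin{equation}\label{eq:tight}
[L,U]\mapsto[\beta_j,\alpha_j]\,[L,U].
\end{equation}
The output rows form the \emph{propagated sector} $[\gamma_1,\gamma_2]$, and $\gamma_1y\le\Phi(y)\le\gamma_2y$ on $\Gamma$. We call this the \emph{tight rule}. The \emph{original rule} replaces \eqref{eq:tight} by
\begin{equation}\label{eq:orig}
[L,U]\mapsto[-\alpha_j|L|,\ \alpha_j|U|]
\end{equation}
when the box of $\nu_j$ has $0$ in its interior. By induction, the original sector contains the tight one. All four theorems below hold for both rules.

For ReLU networks and for $\tanh$ networks, the original rule is the recursion of \cite[Steps A--B]{MS} and \cite{HWS}. On a sign-definite box, that recursion multiplies $L$ and $U$ by the two slopes separately, and this agrees with \eqref{eq:tight}. Indeed, for ReLU the two slopes coincide. For $\tanh$, all boxes contain $0$, so a weighted sum has a nonnegative box only if each term does. By induction, a nonnegative box then has $L\ge0$, and a nonpositive box has $U\le0$.

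\begin{definition}
The \emph{positivity test} passes at gain $g$ if
\begin{align}
&\underline A_i+B_i\gamma_1C\ge0\quad(1\le i\le\ell),\label{eq:P1}\\
&\overline A_0+g\textstyle\sum_{i\ge1}(\overline A_i+B_i\gamma_2C)\ \text{ is Hurwitz}.\label{eq:P2}
\end{align}
\end{definition}
This is the delay-independent certificate of \cite{MS}.

\subsection{The IQC Test}
Let $\xi$ collect the independent variables $x$, $\omega$, $z_i=(x^i,u^i)$ for $i\ge1$, and $w^i_{ab}$ for $i\ge0$ and $1\le a,b\le n$. The signals $\nu$ and $z=(x,u)$ are linear functions of $(x,\omega)$. The variable $z_i$ represents $z(t-\tau_i)$, and $w^i_{ab}$ represents $(A_i-A_i^c)_{ab}\,x^i_b$, where $x^0=x$. With $w^i_a=\sum_bw^i_{ab}$, put
\[
f=A_0^cx+w^0+g\sum_{i\ge1}(A_i^cx^i+B_iu^i+w^i),
\]
\begin{align}
\mathcal Q(\xi)={}&2x^\top Pf+\sum_{i\ge1}\big(z^\top Q_iz-z_i^\top Q_iz_i\big)\nonumber\\
&+\sum_{i,a,b}\mu^i_{ab}\big(R_{i,ab}^2(x^i_b)^2-(w^i_{ab})^2\big)\nonumber\\
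&+\sum_j\lambda_j(\omega_j-\beta_j\nu_j)(\alpha_j\nu_j-\omega_j).\label{eq:Q}
\end{align}

\begin{definition}
The \emph{IQC test} passes at gain $g$ if $\mathcal Q$ is negative definite for some $P\succ0$, $Q_i\succeq0$, and $\mu,\lambda\ge0$.
\end{definition}
In that case $x^\top Px+\sum_i\int_{t-\tau_i}^tz^\top Q_iz$ decreases while $y$ remains in $\Gamma$, for all delays and admissible plants.

\begin{remark}
The neuron constraints in \eqref{eq:Q} are those of \cite{YSA,MS}. The baseline in \cite{MS} is posed in discrete time, and its printed delay multiplier is $M_\tau=I$, which places no restriction on the signals. We use continuous time, the usual Krasovskii multiplier, and a scalar channel for each uncertain entry. Our results concern this formulation.
\end{remark}

\section{Main Results}
We first define $\kappa_q$ and show that it controls every network of depth $q$. We then transfer positivity certificates to the IQC test and prove that the transfer is sharp. The last subsection treats the reverse direction.

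\subsection{Reduction of a Network to Chains}
\begin{definition}
A \emph{chain} is a complex sequence
\begin{equation}\label{eq:chain}
s_0=t_0,\qquad s_k=t_k+d_k(s_{k-1}-t_k),
\end{equation}
with $t_k\in\{0,1\}$ and $d_k\in\mathbb D$. Let $\kappa_q$ be the maximum of $|s_q|$ over all chains.
\end{definition}
Equivalently, $s_k$ lies in the disc with diameter $[t_k,s_{k-1}]$:
\begin{equation}\label{eq:thales}
|s_k-t_k|^2+|s_k-s_{k-1}|^2\le|s_{k-1}-t_k|^2.
\end{equation}
A real chain stays in $[0,1]$, but a complex chain can leave it.

\begin{lemma}\label{lem:kappa}
$\kappa_1=1$, $\kappa_2=2/\sqrt3$, and for every $q\ge1$,
\[
\tfrac12\sqrt{q+2-\tfrac13\ln q}\ \le\ \kappa_q\ \le\ \tfrac12(1+\sqrt q).
\]
\end{lemma}

\begin{proof}
The possible values of $s_1$ fill $\mathbb D$, so $\kappa_1=1$. If $t_2=0$, then $|s_2|\le1$. If $t_2=1$, the largest $|s_2|$ for a given $s_1$ is $\frac12(|s_1+1|+|s_1-1|)$. On $\mathbb D$ we have $|s+1|^2+3|s-1|^2\le4$, with equality on the boundary. Cauchy--Schwarz gives $\kappa_2\le2/\sqrt3$, with equality at a boundary point where $|s_1-1|=1/\sqrt3$.

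\emph{Upper bound.} Put $\zeta_k=2s_k-1$ and $e_k=2t_k-1=\pm1$. Then $|\zeta_1|\le1$, and the parallelogram law gives
\[
|\zeta_k|\le\tfrac12|\zeta_{k-1}+e_k|+\tfrac12|\zeta_{k-1}-e_k|\le\sqrt{|\zeta_{k-1}|^2+1}.
\]
Hence $|\zeta_q|\le\sqrt q$.

\emph{Lower bound.} Take $e_k=(-1)^{q-k}$ and, for $k\ge1$, $\zeta_k=e_k/2+\mathrm ih_k$. Here $h_1=\sqrt3/2$, and $h_k>0$ solves $h_k(h_k-h_{k-1})=1/2$ for $k\ge2$. Then $|\zeta_1|=1$, and $\zeta_k-e_k$ is orthogonal to $\zeta_k-\zeta_{k-1}$, so \eqref{eq:thales} holds. For $k\ge2$,
\[
h_k^2-h_{k-1}^2=1-1/(4h_k^2).
\]
Since $h_k\ge h_2>1$, these increments are at least $3/4$, so $h_k^2\ge3k/4$. They are therefore at least $1-1/(3k)$, and $h_q^2\ge q-\frac14-\frac13\ln q$. Finally, $4|s_q|^2=\frac94+h_q^2$.
\end{proof}

The dual of an SDP replaces scalar signals by vectors. We give these dual objects a name.

\begin{definition}
A \emph{vector execution} assigns to each $x_a$ and $\omega_j$ a vector in a Euclidean space $H$, so that
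\begin{equation}\label{eq:vec}
\langle\omega_j-\beta_j\nu_j,\ \alpha_j\nu_j-\omega_j\rangle\ge0\quad\text{for all }j.
\end{equation}
The vectors $y_b,\nu_j,u_a$ are given by the linear relations in \eqref{eq:sys} and \eqref{eq:nn}.
\end{definition}

Let $\mathcal D$ be the set of linear operators $D$ on $H$ with $\|2D-I\|\le1$. Define $\mathcal L_0=\{0,I\}$ and
\[
\mathcal L_k=\{tI+D(S-tI):t\in\{0,1\},\,D\in\mathcal D,\,S\in\mathcal L_{k-1}\}.
\]
Put $\mathcal C_k=\conv\mathcal L_k$. For an interval $X=[L,U]$, write
\[
X^{[k]}=L\,I+(U-L)\,\mathcal C_k.
\]
The elements of $\mathcal D$ are the firmly nonexpansive linear operators. Averaged operators of this kind were applied to activations in \cite{CP}. The passage to the plane in Step C below follows the idea of scaled relative graphs \cite{RHY}.

\begin{lemma}[Chain Decomposition]\label{lem:chain}
In every vector execution, $u_a=\sum_bJ_{ab}y_b$ for some operators
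\[
J_{ab}\in[\gamma_{1,ab},\gamma_{2,ab}]^{[q]}.
\]
Moreover, $\|S\|\le\kappa_q$ for every $S\in\mathcal C_q$.
\end{lemma}

\begin{proof}
\emph{Step A: weights.} The set $\mathcal C_k$ is convex. It contains $\mathcal C_{k-1}$, since $I\in\mathcal D$. It is invariant under $S\mapsto I-S$, as one sees by replacing every $t$ by $1-t$. Consequently, for real $c$,
\begin{equation}\label{eq:linear}
c\,X^{[k]}=(cX)^{[k]},\qquad X^{[k]}+Y^{[k]}=(X+Y)^{[k]}.
\end{equation}
If $X\subseteq Y$, then $Y=X+X'$ for an interval $X'\ni0$, and $X'^{[k]}$ contains the zero operator. Thus $X^{[k]}\subseteq Y^{[k]}$, and it suffices to treat the tight rule.

\emph{Step B: activations.} Inequality \eqref{eq:vec} says that
\[
\big\|\omega_j-\tfrac{\alpha_j+\beta_j}2\nu_j\big\|\le\tfrac{\alpha_j-\beta_j}2\|\nu_j\|.
\]
Hence $\omega_j=G_j\nu_j$, where $G_j=\beta_jI+(\alpha_j-\beta_j)D$ and $2D-I$ is a contraction of rank at most one.

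Given $X$, let $\hat X=\conv(X\cup\{0\})=[\hat L,\hat U]$. Since $\hat X=\hat L[0,1]+\hat U[0,1]$, we have $\hat X^{[k]}=\hat L\,\mathcal C_k+\hat U\mathcal C_k$ for every $k$. The choice $t=0$ gives $D\,\mathcal C_{k-1}\subseteq\mathcal C_k$, so
\[
DX^{[k-1]}\subseteq D\hat X^{[k-1]}\subseteq\hat X^{[k]}.
\]
Comparing endpoints gives $[\beta_j,\alpha_j]X=\beta_jX+(\alpha_j-\beta_j)\hat X$. Therefore
\[
G_jX^{[k-1]}\subseteq\big([\beta_j,\alpha_j]X\big)^{[k]}.
\]
With \eqref{eq:linear}, induction over the layers proves the first claim.

\emph{Step C: reduction to the plane.} By convexity it suffices to consider $S=S_q\in\mathcal L_q$, where $S_0=t_0I$ and $S_k=t_kI+D_k(S_{k-1}-t_kI)$. Fix a unit vector $e$ and put $v_k=S_ke$. Every $D\in\mathcal D$ satisfies $\|Dv\|^2+\|v-Dv\|^2\le\|v\|^2$, so
\[
\|v_k-t_ke\|^2+\|v_k-v_{k-1}\|^2\le\|v_{k-1}-t_ke\|^2.
\]
The map $\pi(v)=\langle v,e\rangle+\mathrm i\|v-\langle v,e\rangle e\|$ is $1$-Lipschitz, and $|\pi(v)-t|=\|v-te\|$ for real $t$. Thus $s_k=\pi(v_k)$ satisfies \eqref{eq:thales}, and $\|Se\|=|s_q|\le\kappa_q$.
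\end{proof}

\subsection{From Positivity to IQC Certificates}
The next lemma applies the standard SDP alternative to \eqref{eq:Q}.

\begin{lemma}\label{lem:dual}
Let $N_1,\dots,N_\ell\ge0$ be matrices such that every vector execution satisfies
\[
\|(A_i^cx+B_iu)_a\|\le\textstyle\sum_bN_{i,ab}\|x_b\|\quad\text{for all }i\ge1\text{ and }a.
\]
If $M=\overline A_0+g\sum_{i\ge1}(N_i+R_i)$ is Hurwitz, then the IQC test passes at gain $g$ with a diagonal $P$.
\end{lemma}

\begin{proof}
The forms \eqref{eq:Q} with diagonal $P\succeq0$, $Q_i\succeq0$, and $\mu,\lambda\ge0$ make up a convex cone. Suppose that it contains no negative definite form. By separation, there is a nonzero $Z\succeq0$ with $\operatorname{tr}(Z\mathcal Q)\ge0$ throughout the cone. Write $Z$ as the Gram matrix of vectors indexed by the coordinates of $\xi$, and activate one multiplier at a time.

The $\lambda_j$ give \eqref{eq:vec}. The choices $Q_i=cc^\top$ give $\|c^\top z_i\|\le\|c^\top z\|$ for every real vector $c$. The $\mu^i_{ab}$ then give $\|w^i_{ab}\|\le R_{i,ab}\|x_b\|$. The entries of $P$ give $\langle x_a,f_a\rangle\ge0$.

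Put $\rho_a=\|x_a\|$. Since $A_0^c$ is Metzler, Cauchy--Schwarz yields
\[
0\le\langle x_a,f_a\rangle\le\rho_a(M\rho)_a.
\]
If $\rho_a=0$, then $(M\rho)_a\ge0$ because $M$ is Metzler. Hence $M\rho\ge0$, and Lemma~\ref{lem:metzler} forces $\rho=0$. Now \eqref{eq:vec} gives $\omega=0$ layer by layer, so all $z_i$ and $w^i_{ab}$ vanish too. This contradicts $Z\ne0$.

The cone thus contains a negative definite form. It stays negative definite when a small positive multiple of $I$ is added to $P$.
\end{proof}

\begin{theorem}[Transfer]\label{thm:transfer}
Consider \eqref{eq:sys}--\eqref{eq:nn}, assume \eqref{eq:P1}, and put
\[
\gamma_\star=\gamma_1+\kappa_q(\gamma_2-\gamma_1).
\]
If $\overline A_0+g\sum_{i\ge1}(\overline A_i+B_i\gamma_\star C)$ is Hurwitz, then the IQC test passes at gain $g$ with a diagonal $P$.

In particular, if the positivity test passes at gain $g$, then the IQC test passes at every gain in $(0,g/\kappa_q]$. Thus
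\[
\gp\le\kappa_q\,\gi.
\]
\end{theorem}

\begin{proof}
Fix a vector execution and $i\ge1$. By Lemma~\ref{lem:chain}, \eqref{eq:linear}, and $B_i,C\ge0$, we have $(A_i^cx+B_iu)_a=\sum_bF_{ab}x_b$ with $F_{ab}\in[L_{ab},U_{ab}]^{[q]}$, where
\[
L=A_i^c+B_i\gamma_1C\ge0,\qquad U=A_i^c+B_i\gamma_2C.
\]
Hence $\|F_{ab}\|\le L_{ab}+\kappa_q(U_{ab}-L_{ab})$. Lemma~\ref{lem:dual} applies with $N_i=A_i^c+B_i\gamma_\star C$ and proves the first claim.

Since $\kappa_q\ge1$ and $\overline A_i+B_i\gamma_1C\ge0$,
\[
0\le\overline A_i+B_i\gamma_\star C\le\kappa_q(\overline A_i+B_i\gamma_2C).
\]
The second claim follows from \eqref{eq:P2} and Lemma~\ref{lem:metzler}.
\end{proof}

\subsection{Sharpness}
One could try to improve the IQC test by using the value of the delay or by adding dynamic multipliers. To cover these options, consider a plant with no uncertainty and keep its delay exactly in the linear part. Let $G(s)$ be the transfer matrix from $\omega$ to $\nu$. At zero frequency, the IQC criterion \cite{MR} requires
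\begin{equation}\label{eq:fdi}
\begin{bmatrix}G(0)\\I\end{bmatrix}^{\!\top}\Pi\begin{bmatrix}G(0)\\I\end{bmatrix}\prec0,
\end{equation}
where $\Pi$ is the value of the multiplier at that frequency.

Call a real quadratic form $\Pi$ in $(\nu,\omega)$ \emph{standard} if it is a sum of forms of the following two kinds.

\textbf{(I)} A form in a single pair $(\nu_j,\omega_j)$ that is nonnegative on the sector of neuron $j$.

\textbf{(II)} A form $(\nu-\omega)^\top T\omega$, where each $T_{jj}$ is at least both $\sum_{j'\ne j}|T_{jj'}|$ and $\sum_{j'\ne j}|T_{j'j}|$.

Kind (I) includes the zero-frequency values of neuronwise circle, Popov, and Zames--Falb multipliers \cite{ZF}, with local or global bounds. Kind (II) includes those of the multipliers for repeated odd nonlinearities with slopes in $[0,1]$ \cite{DAmato}.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $q\ge1$ and $0<\kappa<\kappa_q$. There are a two-state plant with one delay and no uncertainty, a $\tanh$ network \eqref{eq:nn} with $q$ hidden layers of width four, and a gain $g_0>0$ such that
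\[
\gp>\kappa\,g_0,\qquad\gi\le g_0.
\]
At gain $g_0$, condition \eqref{eq:fdi} fails for every delay $\tau\ge0$ and every standard $\Pi$.
\end{theorem}

\begin{proof}
\emph{The chain.} Start with a maximizing chain. We may assume $t_0\ne t_1$, since otherwise replacing $t_0$ by $1-t_1$ and $d_1$ by $0$ preserves $s_1$. Each $s_{k-1}-t_k$ is then a nonzero polynomial in the $d$'s, because $d_1\cdots d_{k-1}$ has coefficient $t_0-t_1$. After a small perturbation, all $d_k$ are interior to $\mathbb D$, all $s_{k-1}-t_k$ are nonzero, and $|s_q|>\kappa$. Fix this chain.

\emph{The network.} Let $\Gamma=[0,1]^2$ and let $K$ be large. For $b=1,2$, branch $b$ starts from $v_0=y_b$ and $r_0=0$. With $K_k=K^{2k+b}$, it computes
\begin{align}
v_k&=K\tanh(v_{k-1}/K),\nonumber\\
r_k&=K_k^{-1}\tanh\!\big(K_k[(t_{k-1}-t_k)v_{k-1}+r_{k-1}]\big),\label{eq:gate}
\end{align}
and outputs $\psi_b=t_qv_q+r_q$. We call the first neuron a \emph{carrier} and the second a \emph{gate}. The scale factors are absorbed into the weights. Set $\Phi=(\psi_2,\psi_1)$. All limits below are as $K\to\infty$.

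Every neuron has $\alpha_j=1$. The box of a carrier lies in $[0,1/K]$, so its $\beta_j$ tends to $1$. At $y_b=1$ we have $v_k\to1$ and $r_k\to0$, and the input of every gate diverges in modulus. This is clear if $t_{k-1}\ne t_k$. Otherwise $k\ge2$, and the input is $K^2$ times the $\tanh$ of the preceding gate's input, so induction applies. Thus $\beta_j\to0$ for every gate.

\emph{The positivity test.} With respect to $y_b$, the interval of $v_k$ tends to $[1,1]$. We claim that the interval of $r_k$ tends to $[-t_k,1-t_k]$. For $k=1$ the box is sign-definite, and both rules give $(t_0-t_1)[\beta_j,1]$, which has this limit. For $k\ge2$, the interval of the square bracket in \eqref{eq:gate} tends to $[-t_k,1-t_k]$ by induction. Both \eqref{eq:tight} and \eqref{eq:orig} are continuous and positively homogeneous, and they fix this interval. This proves the claim.

It follows that $\gamma_1\to0$ and $\gamma_2\to E=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and both have zero diagonal. Let $\eta=\max_{a,b}|\gamma_{1,ab}|$ and choose
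\[
A_0=-I,\qquad A_1=\eta E,\qquad B_1=C=I.
\]
Then \eqref{eq:P1} holds and $\gp\to1$. Put $\sigma=\eta+s_q$ and $g_0=1/|\sigma|$. Since $\eta\to0$, we have $\gp>\kappa g_0$ for large $K$.

\emph{A complex equilibrium.} Take $x=(1,\sigma/|\sigma|)$. Set $\omega_j=\nu_j$ at the carriers. At the $k$th gate, set $\omega_j=d_k\nu_j$ in branch $1$ and $\omega_j=\bar d_k\nu_j$ in branch $2$. By \eqref{eq:chain}, $t_kv_k+r_k$ equals $s_kx_1$ in branch $1$ and $\bar s_kx_2$ in branch $2$. Therefore
\begin{equation}\label{eq:equil}
A_1x+u=(\bar\sigma x_2,\sigma x_1)=x/g_0.
\end{equation}
The Hermitian extension of the sector form vanishes at each carrier. At a gate with gain $d$, it equals $|\nu_j|^2\re[(\bar d-\beta_j)(1-d)]$. This is positive for large $K$, because $\re d>|d|^2$.

For $g\ge g_0$, take $z_1=(g_0/g)z$ and $w=0$. Then $f=0$, and every term in the Hermitian extension of \eqref{eq:Q} is nonnegative. So $\mathcal Q$ is not negative definite, and $\gi\le g_0$.

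\emph{Standard multipliers.} For large $K$, the matrix $-I+g_0\eta E$ is invertible. Then \eqref{eq:equil} gives $\nu=G(0)\omega$ at gain $g_0$, for every $\tau$, and $\omega\ne0$. It remains to show that forms of kinds (I) and (II) are nonnegative at $(\nu,\omega)$.

Since $\beta_j<\alpha_j$, the S-lemma writes a form of kind (I) as a nonnegative multiple of the sector form plus a positive semidefinite form. This settles kind (I).

For kind (II), put $\theta_j=\re[\overline{(\nu_j-\omega_j)}\,\omega_j]$. A carrier has $\nu_j-\omega_j=0$, $\theta_j=0$, and $|\omega_j|=1/K$. At gate $k$ of branch $b$, the numbers $|\nu_j-\omega_j|$, $|\omega_j|$, and $\sqrt{\theta_j}$ are fixed positive multiples of $K^{2k+b}$. These exponents are distinct. Hence, for large $K$,
\[
|\nu_j-\omega_j|\,|\omega_{j'}|\le\tfrac12(\theta_j+\theta_{j'})\qquad(j\ne j').
\]
It follows that $\re[(\nu-\omega)^*T\omega]$ is at least
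\[
\sum_j\theta_j\Big(T_{jj}-\tfrac12\sum_{j'\ne j}\big(|T_{jj'}|+|T_{j'j}|\big)\Big)\ge0.\qedhere
\]
\end{proof}

Theorems~\ref{thm:transfer} and \ref{thm:sharp} together show that $\kappa_q$ is exactly the constant sought in Section II.

\subsection{The Reverse Direction}
Let $\psi$ be continuous and piecewise linear on a segment in $\Gamma$ parallel to the first axis. Write $V(\psi)$ for the sum of the absolute jumps of $\partial\psi/\partial y_1$ along the segment. Second-order variation was used in \cite{NGBU} as an obstruction for norm-constrained ReLU networks. Here the weights are arbitrary.

\begin{theorem}[Depth and Sector Width]\label{thm:tv}
For a scalar-output ReLU network \eqref{eq:nn} of any width, and any such segment,
\[
V(\Phi)\le q\,(\gamma_{2,1}-\gamma_{1,1}),
\]
where $[\gamma_{1,1},\gamma_{2,1}]$ is the first entry of the propagated sector.
\end{theorem}

\begin{proof}
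It suffices to treat the tight rule. Let $\psi$ be a signal computed after $k$ activation layers, and let $[L,U]$ be its first interval. We show by induction that its slopes lie in $[L,U]$ and that $V(\psi)\le k(U-L)$.

This holds for the inputs. It is preserved by linear combinations, since interval widths add with the absolute values of the weights. A neuron with a sign-definite box acts as the identity or as zero. Any other neuron has output interval $[\hat L,\hat U]=\conv([L,U]\cup\{0\})$, which contains the new slopes. It remains to prove
\begin{equation}\label{eq:tvstep}
V(\relu\psi)\le V(\psi)+\hat U-\hat L.
\end{equation}

If $\psi<0$ throughout, this is trivial. Otherwise, subdivide the segment at the breakpoints of $\psi$ and at the ends of the components of $\{\psi<0\}$, and list the slopes in order. ReLU replaces the block of slopes on each such component by a zero. We make these replacements one at a time, noting that deleting entries never increases the variation of a list.

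If $\psi$ vanishes at both ends of a component, the block begins with a negative slope and ends with a positive one. Delete the entries between these two, insert a zero between them at no cost, and then delete both. The variation does not increase.

If the component contains the left end of the segment, its last slope lies in $(0,\hat U]$. Delete the earlier slopes, put a zero in front, and delete that last slope. The variation increases by at most $\hat U$. In the same way, a component containing the right end costs at most $-\hat L$. This proves \eqref{eq:tvstep}.
\end{proof}

\begin{theorem}[No Reverse Transfer]\label{thm:reverse}
Consider \eqref{eq:sys} with $\ell=1$, $A_0=-I_2$, $A_1=\one\one^\top$, $B_1=\one$, $C=I_2$, $g=1/7$, and $\Gamma=[0,1]^2$. There are ReLU networks \eqref{eq:nn} that pass the IQC test and have

\textbf{(a)} $r$ hidden layers of width three, for any $r\ge1$;

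\textbf{(b)} two hidden layers and $4N+1$ neurons, for any power of two $N$,

\noindent with the following property. Every ReLU network \eqref{eq:nn} that computes the same function on $\Gamma$ and passes the positivity test has more than $(2^{r+1}-2)/7$ hidden layers in case (a), and more than $4\sqrt N/7$ in case (b).
\end{theorem}

\begin{proof}
For this plant, \eqref{eq:P1} says that $\gamma_1\ge-\one^\top$, and \eqref{eq:P2} says that $2+\gamma_{2,1}+\gamma_{2,2}<7$. Together they give $\gamma_{2,1}-\gamma_{1,1}<7$. By Theorem~\ref{thm:tv}, a network that passes the positivity test has $q>V(\Phi)/7$. We use the segment $y_2=1$, $0\le y_1\le1$.

For the IQC test, it suffices to show that every vector execution satisfies $\|u\|\le2\varrho$, where $\varrho=\|x_1\|+\|x_2\|$. Lemma~\ref{lem:dual} then applies with $N_1=3\,\one\one^\top$, because $6g<1$. In a vector execution, every ReLU neuron satisfies
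\begin{equation}\label{eq:half}
\|\omega_j-\nu_j/2\|\le\|\nu_j\|/2.
\end{equation}
We implement $|v|$ as $\relu(v)+\relu(-v)$. By \eqref{eq:half}, the output of this pair has norm at most $\|v\|$.

\emph{Case (a).} We use the folding construction of \cite{Telgarsky}:
\[
\psi_0=y_1,\qquad\psi_k=|\psi_{k-1}-2^{-k}y_2|,\qquad\Phi=\psi_r.
\]
A third neuron in each layer, with sector $[1,1]$, carries $y_2$. Induction gives $\|u\|\le\varrho$. On the segment, $\psi_r$ has $2^r$ pieces with alternating slopes $\pm1$, so $V(\Phi)=2^{r+1}-2$.

\emph{Case (b).} For $0\le k\le2N$ and $1\le b\le N$, let
\begin{align*}
\omega_k&=\relu\!\big(y_1-\tfrac{k+1}{2N+2}\,y_2\big),\\
h_b&=\omega_{2b-2}-2\omega_{2b-1}+\omega_{2b}.
\end{align*}
Let $\mathsf H$ be a Hadamard matrix of order $N$, so that its entries are $\pm1$ and $\mathsf H^\top\mathsf H=NI$. Put
\[
\Phi=N^{-3/2}\textstyle\sum_a|(\mathsf Hh)_a|.
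\]
The $h_b$ are nonnegative hat functions, and at most one is nonzero at any point of $\Gamma$. Thus $\Phi=N^{-1/2}\sum_bh_b$ on $\Gamma$, and $V(\Phi)=4\sqrt N$.

In a vector execution, the second differences of the first-layer inputs vanish. So \eqref{eq:half} gives $\|h_b\|\le2\varrho$, and
\begin{align*}
\|u\|&\le N^{-1}\Big(\sum_a\|(\mathsf Hh)_a\|^2\Big)^{1/2}\\
&=N^{-1/2}\Big(\sum_b\|h_b\|^2\Big)^{1/2}\le2\varrho.\qedhere
\end{align*}
\end{proof}

\begin{remark}
Both controllers satisfy $0\le\Phi(y)\le y_1+y_2$ on $\Gamma$, and this sector meets \eqref{eq:P1} and \eqref{eq:P2}. The loss in Theorem~\ref{thm:reverse} therefore comes from the propagation step.
\end{remark}

\section{Example}
\textbf{The first strict gap.} For $q=2$ and $(t_0,t_1,t_2)=(0,1,1)$, each branch of \eqref{eq:gate} subtracts a cascade of two saturations from a nearly exact copy of its input. The chain value is $s_2=1-d_1d_2$, which lies in $[0,1]$ for real gains. For $d_1=d_2=(1+\mathrm i\sqrt2)/3\in\mathbb D$,
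\[
|s_2|=\big|10-2\sqrt2\,\mathrm i\big|/9=2/\sqrt3.
\]
For large $K$, positivity thus certifies a loop gain about $15\%$ larger than the IQC test does.

\textbf{The benchmark of \cite{MS}.} That example has three states, and every row of $\underline A_0$ sums to $-5$. Its other data are $\overline A_0=\underline A_0+0.5\,\one\one^\top$, $\underline A_1=3\,\one\one^\top$, $\overline A_1=3.5\,\one\one^\top$, $B_1=C^\top=\one$, and $g=1$. We take the reported sector $[-3,-2.44]$ as the propagated one, so that $\gamma_\star=-3+0.56\,\kappa_q$.

With delay and uncertainty, the Metzler matrix in Theorem~\ref{thm:transfer} has all row sums equal to $-2+1.68\,\kappa_q$. This is negative for $q\le2$. With delay only, where $A_i=\underline A_i$, the row sums are $-5+1.68\,\kappa_q$. By Lemma~\ref{lem:kappa}, this is negative for $q\le24$.

The depth of the network is not reported in \cite{MS}. If it has at most two hidden layers, then \eqref{eq:Q} certifies the uncertain benchmark for all delays, including the delay of $0.7$\,s at which the discretized baseline failed.

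\begin{table}[t]
\centering
\caption{Supremum of $\gp/\gi$ by depth (Lemma~\ref{lem:kappa}).}
\label{tab:kappa}
\begin{tabular}{@{}lcccc@{}}
\toprule
Hidden layers $q$ & $1$ & $2$ & $9$ & $100$\\
\midrule
$\kappa_q$ & $1$ & $1.1547\ldots$ & in $[1.60,\,2]$ & in $[5.01,\,5.5]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For bias-free networks, the advantage of the propagated positivity certificate over the neuronwise IQC certificate is limited by depth alone. Its worst-case size is $\kappa_q=\sqrt q/2+O(1)$, and it is absent with one hidden layer (Table~\ref{tab:kappa}). The opposite advantage is unbounded already with two ReLU layers, and no exact realization of bounded depth removes it. These results concern feasibility and leave the speed advantage of positivity untouched. We have not determined the constant when full-block multipliers or ReLU-specific sign constraints are added; Theorem~\ref{thm:transfer} remains an upper bound for such tests.

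\end{document}
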